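# On the Exact Conditions for Feature Learning in Structured State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Vankadara, Xu, Haas and Cevher (2024) asked when state space models (SSMs) learn features at infinite width, and showed that neither Tensor Programs nor the spectral condition supplies the answer. We give a necessary and sufficient answer for layers with a frozen transition matrix and step size, trained by SGD. It covers arbitrary transition matrices, any relation between state size and width, all initialization scales and learning rates, and any fixed number of steps. One measure, built from the singular values of the layer's kernel, decides the outcome. Training is stable exactly when its moments are bounded. A stable layer has no effect exactly when its mass vanishes, and reduces to the corresponding dense Gaussian layer exactly when a Lindeberg condition holds. It follows that an S4 layer admits effective feature learning under a layerwise scaling if and only if its effective ranks are proportional to the width. Under zero-order hold with a fixed step and polynomial state size, all six standard HiPPO initializations fail this test. The proofs rest on a Master Theorem for non-identically distributed coordinates whose error bound does not depend on the state size.

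## 1 Introduction

For multilayer perceptrons, Yang and Hu (2021) classified the scalings of initialization and learning rate with width. This classification singles out the Maximal Update Parameterization (μP). Its main tool, the Master Theorem of Tensor Programs, computes the limit of training at every step.

SSMs such as S4 and Mamba (Gu et al., 2021; Gu and Dao, 2023) contain deterministic matrices that treat state coordinates unequally. Vankadara et al. (2024) showed that this places them outside Tensor Programs and invalidates the spectral condition of Yang et al. (2023). They derived new scalings from the first forward and backward pass, for Mamba in the limit where width diverges before state size. They left open the joint limit, and an extension of Tensor Programs in which Lindeberg or Kolmogorov conditions replace identical distributions.

Later steps add a feedback loop. The gradient leaving an SSM layer changes the layer's next input, in the directions that the layer amplifies most. This leads to the question:

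*For which structured matrices does some scaling keep an SSM both stable and learning, and what is the limit?*

**Our contributions:**

- We prove a Master Theorem for programs containing deterministic matrices of any size. It assumes only bounds on traces (Theorem 2.3).
- We classify all scalings, including those that differ from mode to mode, by three necessary and sufficient conditions (Theorem 3.1).
- We determine which kernels admit feature learning, and show that the scaling for effective feature learning is unique (Theorem 3.3 and Table 1).
- We apply this to HiPPO. For S4D-Real and S4D-Lin with step size $\tau$, effective feature learning is possible exactly when $\min(N_x,1/\tau)$ is proportional to the width (Section 4).

| Effective ranks $r_p$ at width $n$ | Behavior under layerwise scalings |
| --- | --- |
| $r_2\ll n$ | Every stable scaling is silent. |
| $r_p\asymp n$ for all $p$ | Effective feature learning, with a unique scaling. |
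| $r_2\gg n$ | Every stable scaling with order-one initial output reduces to a dense Gaussian convolution. |

Table 1: Three regimes of an S4 layer.

## 2 On training SSMs at infinite width

### 2.1 Layers and scaling rules

Write $n=N_u$ for the width and $N=N_x$ for the state size, an arbitrary function of $n$. The sequence length $L$ is fixed. We use $|\cdot|$ for the Euclidean norm. In every dimension, $\langle u,v\rangle=u^\top v/n$ and $\operatorname{tr}_nD=\operatorname{tr}D/n$.

An SSM layer has deterministic *kernels* $K_0,\dots,K_{L-1}\in\mathbb R^{N\times N}$, not all zero, and trainable matrices $B\in\mathbb R^{N\times n}$ and $C\in\mathbb R^{n\times N}$. Put $M_k=CK_kB$.

**The S4 form.** The states and outputs are
$$x_l=\sum_{k<l}K_kBu_{l-k},\qquad y_l=Cx_l=\sum_{k<l}M_ku_{l-k}.$$
The recurrence $x_l=\bar Ax_{l-1}+\Lambda Bu_l$ gives $K_k=\bar A^k\Lambda$. Zero-order hold (ZOH) takes $\bar A=e^{\tau A}$ and $\Lambda=(\bar A-I)A^{-1}$. Complex states are written in real coordinates. This is the S4 layer of Vankadara et al. (2024, Appendix C.3), but we allow any kernels.

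**The selective form.** Here the kernels are diagonal and nonnegative, and
$$y_l=\sum_{k<l}\langle u_l,M_ku_{l-k}\rangle\,u_{l-k}.$$
With $B=W_B$, $C=W_C^\top$ and $K_k=n\bar A^k\Lambda$, this is Mamba's S6 layer without biases, with $A$ and $\tau$ frozen and shared across channels.

**Scaling rules.** Split the state coordinates into any number of blocks for which all kernels are block diagonal. A *rule* assigns to each block four nonnegative numbers $\sigma_B,\sigma_C,\eta_B,\eta_C$, depending arbitrarily on $n$. The block's entries of $B$ and $C$ start as independent centered Gaussians with standard deviations $\sigma_B,\sigma_C$. They follow SGD with rates $\eta_B,\eta_C$. A rule with a single block is *layerwise*.

### 2.2 Stability and feature learning

Call a function *polynomially smooth* if it and all its derivatives are polynomially bounded. We use two Tensor Program instructions on vectors in $\mathbb R^n$ and scalars:

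- **Nonlin:** $v_i=\psi(v^1_i,\dots,v^q_i;\gamma_1,\dots,\gamma_r)$, with $\psi$ fixed and polynomially smooth.
- **Avg:** $\gamma=n^{-1}\sum_iv_i$.

A *host* is a fixed network with scalar outputs, built from these instructions, dense $n\times n$ matrices and SSM layers. Outside the SSM layers it is in μP. Dense matrices start with independent $\mathcal N(0,1/n)$ entries and have constant learning rates. Trainable vectors start standard Gaussian or constant and have rates proportional to $n$. The batches are fixed, and the loss $\mathcal L$ is polynomially smooth. Hosts may have any depth and include residual connections, smooth gates and regularized normalization layers. Gradients are normalized as $\bar v=n\,\partial\mathcal L/\partial v$.

**Definition 2.1** (Stability and silence). Consider all hosts whose only SSM layer is the given one.

- A rule is *stable* if in each host, at each fixed step, the outputs and $\langle v,v\rangle$ are bounded in probability, for every activation or gradient $v\in\mathbb R^n$.
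- Lag $k$ is *silent* if in each host, at each fixed step, replacing $K_k$ by zero throughout training changes the outputs by $o_P(1)$.
- A stable rule is *active* if there is no subsequence of widths on which all lags are silent.

**The probe.** All our lower bounds come from one small host, the *probe at lag $k$*. It has independent standard Gaussian trainable vectors $e,w$, with rate $n$, and loss $\mathcal L=-f$.

- In the S4 form, $u_1=e$, the other inputs are zero, and $f=\langle w,y_{k+1}\rangle=\langle w,M_ke\rangle$.
- In the selective form, $u_1=e$, $u_{k+1}=w$, the other inputs are zero, and $f=\langle e,y_{k+1}\rangle$. For $k=0$ we identify $w$ with $e$.

The next definition makes precise the effective feature learning of Vankadara et al., and adds stability beyond the first step.

**Definition 2.2** (Effective feature learning). An S4 layer *effectively learns features* if its rule is stable and, for some lag $k=k(n)$, the probe's initial $x=x_{k+1}$, $y=y_{k+1}$ and first updates satisfy
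$$\mathbb E|x|^2\asymp\mathbb E|K_k\,\Delta B\,e|^2\asymp N,\qquad \mathbb E|y|^2\asymp\mathbb E|\Delta C\,x|^2\asymp n .$$

### 2.3 A Master Theorem for structured programs

Let $Z\in\mathbb R^{N\times n}$ have independent $\mathcal N(0,1/n)$ entries. A *structured program* starts from finitely many constants and independent standard Gaussian vectors in $\mathbb R^n$, independent of $Z$. It has a fixed number of Nonlin and Avg lines, and $T$ lines of a third type:

- **MatMul:** $y_t=Z^\top D_tZu_t$, where $u_t$ is an earlier vector and $D_t\in\mathbb R^{N\times N}$ is deterministic.

The coordinates of $D_tZu_t$ need not be independent or identically distributed. We assume only
$$\operatorname{tr}_nD_t=O(1),\qquad \operatorname{tr}_n(D_t^\top D_t)^p=O(1)\quad\text{for each }p\ge1.\tag{K}$$

**The limit.** Assign to each vector $v$ a real random variable $V$, and to each scalar $\gamma$ a number $\gamma^\circ$. Initial vectors receive independent standard Gaussians, collected in $\omega$. Nonlin applies $\psi$, and Avg takes the expectation. At MatMul line $t$, set
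$$Q_{st}=\mathbb E\,U_sU_t,\qquad R_{ts}=\mathbb E\,\frac{\partial U_t}{\partial H_s},\qquad G_{tt}=D_t,\qquad G_{ts}=D_t\sum_{r=s}^{t-1}R_{tr}G_{rs}\quad(s<t),$$
$$Y_t=H_t+\sum_{s\le t}\operatorname{tr}_n(G_{ts})\,U_s,\qquad \Sigma_{st}=\sum_{a\le s,\;a'\le t}Q_{aa'}\operatorname{tr}_n(G_{sa}^\top G_{ta'}).\tag{1}$$
Here $H\sim\mathcal N(0,\Sigma)$ is independent of $\omega$. The recursion expresses each $V$ as an explicit function $\Phi_v(\omega,H)$, and the derivatives refer to these functions.

Write $X=O_\prec(a_n)$ if, for all $\epsilon,q>0$, we have $\mathbb P(|X|>n^\epsilon a_n)\le n^{-q}$ for large $n$.

**Theorem 2.3 (Master Theorem at any state size).** *Assume (K).*

*(a) Every scalar satisfies $\gamma^\circ=O(1)$ and $\gamma=\gamma^\circ+O_\prec(n^{-1/2})$.*

*(b) Suppose two families $(D_t)$ satisfy (K), and $\operatorname{tr}_n$ of each nonempty word in the $D_t,D_t^\top$ differs between them by $o(1)$. Then their values $\gamma^\circ$ differ by $o(1)$.*

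*Proof sketch.* We reveal $Z$ along orthonormalized queries and leave the Gram–Schmidt coefficients random. A uniform law of large numbers and Gaussian integration by parts identify the correction terms. No Gram matrix is inverted, and the state space enters the estimates only through traces. Appendix B.1 gives the proof, and shows that dense Gaussian matrices are a limiting case of MatMul.

## 3 Classifying all scalings of an SSM layer

### 3.1 One measure decides the limit

On each block put
$$b=n\sigma_B^2,\qquad c=n\sigma_C^2,\qquad \rho=bc+\eta_Bc+\eta_Cb,\qquad \theta=(b+\eta_B)(c+\eta_C).$$
Note that $\rho\le\theta$. Let $s$ run over the singular values of $K_k$, block by block, and define
$$\nu_k=\frac1n\sum_s\rho s^2\,\delta_{\theta s^2},\qquad \nu=\sum_{k<L}\nu_k,\qquad m_j(\nu)=\int\lambda^j\,d\nu(\lambda).$$
The measure $\nu$ plays the role of Kolmogorov's canonical measure for sums of independent variables.

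We also need a reference model. The *dense Gaussian layer* replaces each $M_k$ by an $n\times n$ matrix $W_k$. The vectors $((W_k)_{ij})_{k<L}$ start independently as $\mathcal N(0,\Gamma/n)$, and $\Delta W_k=-\sum_l\Gamma'_{kl}\nabla_{W_l}\mathcal L$, where
$$\Gamma_{kl}=\sum_{\rm blocks}bc\operatorname{tr}_n(K_k^\top K_l),\qquad \Gamma'_{kl}=\sum_{\rm blocks}(\eta_Bc+\eta_Cb)\operatorname{tr}_n(K_k^\top K_l).$$
This model is an ordinary Tensor Program.

**Theorem 3.1 (Classification).** *The following hold for every rule, in either form of the layer.*

*(i) The rule is stable if and only if $m_j(\nu)=O(1)$ for every $j\ge0$. If all SSM layers of a host satisfy this, its outputs at each fixed step are within $O_\prec(n^{-1/2})$ of bounded deterministic values computed by (1).*

*(ii) For a stable rule, lag $k$ is silent if and only if $m_0(\nu_k)\to0$.*

*(iii) For a stable rule, substituting the dense Gaussian layer changes the outputs of every host by $o_P(1)$ at each fixed step if and only if*
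$$\nu\big((\delta,\infty)\big)\to0\quad\text{for every }\delta>0.\tag{Lindeberg}$$

*Proof sketch.* Unrolling SGD gives a structured program whose word traces are bounded by moments of $\nu$. Theorem 2.3 then yields the three sufficiency statements. The three converses come from the next proposition. Full proofs are in Appendices B.2–B.4.

**Proposition 3.2 (Each step exposes another moment).** *Let $f_t$ be the output of the probe at lag $k$ after $t\ge1$ steps. For every width and rule,*
$$\mathbb Ef_t\ge m_{t-1}(\nu_k),\qquad \mathbb P\big(|f_t|\ge\tfrac12m_{t-1}(\nu_k)\big)\ge\kappa_t,$$
*where $\kappa_t>0$ depends only on $t$.*

*Suppose instead that the probe uses the square loss, with labels that have a fixed bounded joint density and are independent of the weights. If $m_{t-1}(\nu_k)$ is unbounded, then $(f_0,\dots,f_t)$ is not bounded in probability.*

### 3.2 Which kernels admit feature learning

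Let $s$ run over the singular values of all $L$ kernels. Define the energy and the *effective ranks*
$$\mathcal E=\sum_ss^2,\qquad r_p=\Big(\mathcal E^p\Big/\sum_ss^{2p}\Big)^{1/(p-1)},\quad p=2,3,\dots$$
If exactly $r$ singular values are nonzero and they are equal, every $r_p$ is $r$.

**Theorem 3.3 (Existence and uniqueness).** *Consider layerwise rules.*

*(i) A stable, active rule exists if and only if $r_p=\Omega(n)$ for every $p$.*

*(ii) An S4 layer admits effective feature learning if and only if $r_p=\Theta(n)$ for every $p$. The rule is then unique up to constant factors, and is given by (2).*

*(iii) If $r_2/n\to\infty$, every stable rule with $bc\,\mathcal E=\Omega(n)$ satisfies the Lindeberg condition. In the S4 form, these are the stable rules with order-one initial output.*

> **Conditions for effective feature learning in an S4 layer.** The kernels must satisfy $r_p\asymp N_u$ for all $p$, and
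> $$\sigma_B^2\asymp\frac{N_x}{N_u\mathcal E},\qquad \sigma_C^2\asymp\frac1{N_x},\qquad \eta_B\asymp\frac{N_x}{\mathcal E},\qquad \eta_C\asymp\frac{N_u}{N_x}.\tag{2}$$

**Why spectral norms cannot decide.** Take $L=1$ and $N=n$. The identity and a rank-one projection have the same norm, but only the first admits a stable, active rule. The kernel $\operatorname{diag}(1+\log(n/j))_{j\le n}$ has unbounded norm, yet it is stable with $b=c=\eta_B=\eta_C=1$.

## 4 Feature learning constrains the state size and the step size

The proofs for this section are in Appendix B.6.

**Corollary 4.1 (Small states).** *If $N=o(n)$, every stable rule is silent at every lag, whatever the kernels and blocks.*

Sending the width to infinity before the state size therefore leaves no stable, active rule. That order of limits cannot stand in for the proportional limit.

**Corollary 4.2 (HiPPO with a fixed step).** *Use ZOH with fixed $\tau>0$, and let $A$ be HiPPO-LegS, LegS-N, LegS-D, S4D-Inv, S4D-Lin or S4D-Real, with $N\ge2$. Then $r_2=O(\log^2N)$. If $\log N=o(\sqrt n)$, no layerwise rule is stable and active. More precisely, if $m_0(\nu)=\Omega(1)$, then for some lag the probe has $|f_2|=\Omega(n/\log^2N)$ with probability bounded away from zero.*

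This includes every layerwise S4 scaling with order-one initial output. The analysis of Vankadara et al. (2024, Appendix C.3) sizes $K_0B\Delta u$ as if $\Delta u$ were independent of $B$. In a network, $\Delta u$ contains $M_0^\top\bar y$, which is aligned with the few large singular directions.

**Corollary 4.3 (Scaling the step).** *Let $\tau=\tau(n)\in(0,1]$.*

*(i) For S4D-Real and S4D-Lin under ZOH, $r_p\asymp\min(N,1/\tau)$. A layerwise rule with effective feature learning exists exactly when $\min(N,1/\tau)\asymp n$. No lag is then silent.*

*(ii) For S4D-Real with $\bar A=e^{\tau A}$ and any diagonal $\Lambda$, suppose $n\tau\to\infty$. Then every stable rule is silent at all lags $k\ge1$, for any $N$ and in either form.*

Part (ii) allows separate hyperparameters for every mode. Even then, a stable layer has no memory unless its step shrinks with the width.

**Hyperparameter transfer.** Vankadara et al. observed learning-rate transfer while the hidden states were lazy. Theorem 3.1 shows that the two are compatible. For stable rules satisfying the Lindeberg condition, convergence of $\Gamma$ and $\Gamma'$ makes the loss at each step converge. The best learning rate on a finite grid then converges in probability, provided the limiting minimizer is unique. Effective feature learning is not needed.

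## 5 Related work

**Scaling SSMs.** Vankadara et al. (2024) is the closest work. The question, the layer models and the suggestion of Lindeberg-type conditions come from there. Liu and Gu (2026) study scaling for gated delta networks, and Seo et al. (2026) study learning-rate transfer in hybrid models under AdamW. Yu et al. (2024) relate the performance of SSMs to Hankel singular values. Hayou et al. (2024) study learning rates for low-rank factors, which correspond to $L=1$ and $K_0=I$.

**Tensor Programs.** Our classification is modeled on Yang and Hu (2021), and our hosts on Yang and Littwin (2023). Agazzi et al. (2026) and arXiv:2612.37191 give quantitative limits for ordinary programs. Theorem 2.3 adds deterministic matrices of unrestricted size and unbounded norm.

**Message passing and random matrices.** Deterministic matrices of bounded norm and proportional size fit into non-separable state evolution (Berthier et al., 2020; Reeves, 2025; Lovig et al., 2025), so that part of Theorem 2.3 is close to known results. Gaussian conditioning is due to Bolthausen (2014) and Bayati and Montanari (2011). Random Gram–Schmidt coefficients combined with uniform concentration appear in Li and Wei (2022). The traces in (1) play the role of the free cumulants in Fan (2022). Benaych-Georges (2005) connects sums of random rank-one matrices with free infinite divisibility. The rank $r_2$ is familiar from Bartlett et al. (2020).

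## 6 Discussion

For the layers studied here, the measure $\nu$ determines stability, influence and reducibility to the dense Gaussian layer. What matters is the number of effective modes relative to the width, and no choice of scales can make up for too few of them.

**On the scope of the results.** Instability is witnessed by the probe; we do not claim that every host diverges. The sequence length and the number of steps are fixed, so a silent layer may still matter after a time that grows with $n$. We do not treat trained transition matrices, input-dependent steps, biases in the state space, separate $B$ and $C$ for each channel, nonsmooth activations or Adam. Some of these may evade the impossibility results.

## A Background

**Fact A.1** (Gaussian conditioning; Bolthausen, 2014; Bayati and Montanari, 2011). Let $Z$ have i.i.d. centered Gaussian entries. Reveal products $Zu$ and $Z^\top v$ one at a time, choosing each direction from earlier products and randomness independent of $Z$. Let $\Pi,\Pi'$ project onto the orthogonal complements of the directions $u$ and $v$ used so far. Given the past, $\Pi'Z\Pi$ has the law of $\Pi'\tilde Z\Pi$, where $\tilde Z$ is an independent copy of $Z$.

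**Fact A.2** (Hypercontractivity; Janson, 1997, Chapter 5). A polynomial $X$ of degree $d$ in Gaussian variables satisfies $\|X\|_q\le(q-1)^{d/2}\|X\|_2$ for $q\ge2$. By the Paley–Zygmund inequality, $\mathbb P(|X|\ge\|X\|_2/2)\ge9^{-d}/2$.

**Fact A.3** (Gaussian calculus). For polynomially smooth $\Phi$, a fixed matrix $\beta$ and standard Gaussian $h$,
$$\mathbb E[h_a\Phi(\beta h)]=\sum_s\beta_{sa}\,\mathbb E\,\partial_s\Phi(\beta h).$$
Along a segment of covariance matrices, $\mathbb E\Phi(H)$ has derivative $\frac12\sum_{s,t}\dot\Sigma_{st}\mathbb E\,\partial_s\partial_t\Phi(H)$. It is therefore Lipschitz in $\Sigma$ on bounded sets of positive semidefinite matrices.

**Fact A.4** (Hölder). In Schatten norms, $|\operatorname{tr}(F_1\cdots F_d)|\le\prod_i\|F_i\|_d$.

## B Proofs

### B.1 Proof of Theorem 2.3

Pad with zeros so that $N\ge T$. Condition (K) gives $\|D_t\|_{\rm op}=O(n^{1/(2p)})$ for every $p$, hence $\|D_t\|_{\rm op}=O_\prec(1)$. Together with Fact A.4, it also gives $\operatorname{tr}_nF=O(1)$ for every nonempty word $F$.

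The matrix $\Sigma$ is positive semidefinite. Indeed, it is the expected Gram matrix of the vectors $\sum_aG_{ta}z_a$, where the $z_a$ are centered Gaussian with covariances $Q_{aa'}I$. By induction, all numbers in the recursion are bounded, and each $\Phi_v$ is polynomially smooth uniformly in $n$.

Along a subsequence where all word traces converge, these numbers converge by induction and dominated convergence. Their limits depend only on the limiting traces. This proves (b).

**Step 1: revealing $Z$.** Put $\xi_t=Zu_t$ and $v_t=D_t\xi_t$, so that $y_t=Z^\top v_t$. Gram–Schmidt for $\langle\cdot,\cdot\rangle$ gives
$$u_t=\sum_{a\le t}\alpha_{ta}\tilde u_a,\qquad v_t=\sum_{a\le t}\beta_{ta}\tilde v_a .$$
When a residual is zero, choose a new orthogonal unit vector by a fixed measurable rule. The Gram matrices of the $u_t$ and the $v_t$ are $\alpha\alpha^\top$ and $\beta\beta^\top$.

Reveal $Z\tilde u_1,Z^\top\tilde v_1,Z\tilde u_2,\dots$ in this order. Define $g_t$ by projecting $Z\tilde u_t$ off $\operatorname{span}(\tilde v_a)_{a<t}$ and adding a fresh standard Gaussian vector in that span. Define $h_t$ in the same way from $Z^\top\tilde v_t$ and $\operatorname{span}(\tilde u_a)_{a\le t}$. By Fact A.1, each of these is standard Gaussian and independent of its past. The added vectors have norm $O_\prec(1)$.

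Since $Z^\top\tilde v_a-h_a\in\operatorname{span}(\tilde u_r)_{r\le a}$, we have $\langle\tilde v_a,Z\tilde u_t\rangle=\langle h_a,\tilde u_t\rangle$ for $a<t$. Likewise $\langle\tilde u_a,Z^\top\tilde v_t\rangle=\langle g_a,\tilde v_t\rangle$ for $a\le t$. For the remaining indices, $\langle h_a,\tilde u_t\rangle$ and $\langle g_a,\tilde v_t\rangle$ are $\mathcal N(0,1/n)$ by independence.

Put $\hat g_t=\sum_a\alpha_{ta}g_a$ and $\hat h_t=\sum_a\beta_{ta}h_a$. Once row $t$ of $\alpha$, respectively $\beta$, is known to be $O_\prec(1)$, we obtain in Euclidean norm
$$\xi_t=\hat g_t+\sum_{a<t}\langle h_a,u_t\rangle\tilde v_a+O_\prec(1),\tag{3}$$
$$y_t=\hat h_t+\sum_{a\le t}\langle g_a,v_t\rangle\tilde u_a+O_\prec(1).\tag{4}$$

**Step 2: two laws of large numbers.** For a nonempty word $F$, the variance of $\langle g_a,Fg_{a'}\rangle$ is at most $2\operatorname{tr}(F^\top F)/n^2=O(1/n)$. Fact A.2 gives
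$$\langle g_a,Fg_{a'}\rangle=\delta_{aa'}\operatorname{tr}_nF+O_\prec(n^{-1/2}).\tag{5}$$

Let $\zeta_i$ collect the $i$-th coordinates of the initial vectors and of $h_1,\dots,h_T$. The $\zeta_i$ are i.i.d. standard Gaussian. If $\Psi$ is polynomially smooth uniformly in $n$, and $\beta'$ ranges over a fixed ball of $T\times T$ matrices, then
$$\sup_{\beta'}\Big|\frac1n\sum_i\Psi(\zeta_i,\beta')-\mathbb E\Psi(\zeta_1,\beta')\Big|=O_\prec(n^{-1/2}).\tag{6}$$
For one $\beta'$, the $2q$-th moment of the difference is $O(n^{-q})$ for every $q$. A union bound covers a $1/n$-net, which has polynomial size. The Lipschitz constant in $\beta'$ is $O_\prec(1)$, which extends the bound to the ball. In particular, (6) may be evaluated at the random matrix $\beta$.

**Step 3: induction over the lines.** We prove the following for everything defined so far:

1. Each program vector $v$ equals $\Phi_v$, applied coordinatewise to the initial vectors and the $\hat h_s$, up to $O_\prec(1)$ in Euclidean norm.
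2. Each scalar equals $\gamma^\circ+O_\prec(n^{-1/2})$.
3. $\alpha\alpha^\top=Q+O_\prec(n^{-1/2})$ and $\beta\beta^\top=\Sigma+O_\prec(n^{-1/2})$.
4. $v_s=\hat v_s+O_\prec(1)$, where $\hat v_s=\sum_{a\le s}G_{sa}\hat g_a$.

By item 3, the existing rows of $\alpha$ and $\beta$ are bounded outside an event of superpolynomially small probability. By item 1, the largest coordinate of each program vector is then $O_\prec(1)$.

A Nonlin line preserves item 1 by the mean value theorem, since a scalar error $O_\prec(n^{-1/2})$ costs $O_\prec(1)$ in Euclidean norm. An Avg line preserves item 2 by (6), item 3 and Fact A.3.

Consider MatMul line $t$. The argument for Avg gives $\langle u_s,u_t\rangle=Q_{st}+O_\prec(n^{-1/2})$. By (6) and both parts of Fact A.3,
$$\langle h_a,u_t\rangle=\sum_{s<t}\beta_{sa}R_{ts}+O_\prec(n^{-1/2})\qquad(a<t).$$
Insert this in (3) and use $\sum_a\beta_{sa}\tilde v_a=v_s$. We get
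$$\xi_t=\hat g_t+\sum_{s<t}R_{ts}\hat v_s+\varrho_t,\qquad|\varrho_t|=O_\prec(1).$$
Thus $v_t=\hat v_t+D_t\varrho_t$, which gives item 4. Expanding $\langle\hat v_s,\hat v_t\rangle$ by (5) gives the rest of item 3.

By (5), $|D_t^\top g_a|=O_\prec(\sqrt n)$. Hence $\langle g_a,D_t\varrho_t\rangle=O_\prec(n^{-1/2})$, however large $N$ is. Another use of (5) yields
$$\langle g_a,v_t\rangle=\sum_{s\le t}\alpha_{sa}\operatorname{tr}_nG_{ts}+O_\prec(n^{-1/2}).$$
Now (4) becomes $y_t=\hat h_t+\sum_s\operatorname{tr}_n(G_{ts})u_s+O_\prec(1)$. This is item 1, and (a) follows. ∎

**Dense matrices.** Adjoin to $Z$ two fresh groups $Z',Z''$ of $N'\ge n$ rows each. Both $\sqrt{n/N'}\,Z'^\top Z''$ and $(n/N')Z'^\top Z'$ have the form $Z^\top DZ$, with (K) holding uniformly in $N'$. Fix $n$ and let $N'\to\infty$. The first matrix converges in law to one with independent $\mathcal N(0,1/n)$ entries, and the second converges to $I$. The only surviving word traces are $\operatorname{tr}_nD^\top D=\operatorname{tr}_nDD^\top=1$ for the first, and $\operatorname{tr}_nD=1$ for the second.

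Program scalars are continuous in the matrices. So we can choose $N'(n)$ and a coupling under which all scalars are within $1/n$ of their limiting versions with probability at least $1-e^{-n}$, and all $\gamma^\circ$ are within $1/n$ of their limits. Theorem 2.3 therefore also covers independent dense Gaussian matrices, the identity, and their linear combinations with bounded coefficients.

### B.2 Training is a structured program

Discard blocks with $\theta=0$, since $B$ or $C$ stays zero on them. On each other block set
$$\hat B=\frac B{\sqrt{b+\eta_B}},\quad \hat C=\frac C{\sqrt{c+\eta_C}},\quad \hat K_k=\sqrt\theta\,K_k,\quad \pi_B=\frac b{b+\eta_B},\quad \pi_C=\frac c{c+\eta_C}.$$
Then $M_k=\hat C\hat K_k\hat B$. The entries of $\hat B$ have initial variance $\pi_B/n$ and learning rate $1-\pi_B$, and similarly for $\hat C$. Since $\rho/\theta=1-(1-\pi_B)(1-\pi_C)$,
$$\max(\pi_B,\pi_C)\le\rho/\theta\le\min(1,\pi_B+\pi_C).\tag{7}$$
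Regard $\pi_B,\pi_C$ as diagonal $N\times N$ matrices, and define
$$\Theta=\begin{pmatrix}\hat B\\\hat C^\top\end{pmatrix},\quad J_k=\begin{pmatrix}0&0\\\hat K_k&0\end{pmatrix},\quad S=\begin{pmatrix}\sqrt{\pi_B}&0\\0&\sqrt{\pi_C}\end{pmatrix},\quad P=I-S^2 .$$
Initially $\Theta=SZ$, where $Z$ has $2N$ rows. The *degree* of a word in $S,P,J_k,J_k^\top$ is its number of factors $J_k$ or $J_k^\top$.

**Lemma B.1.** *Let $F$ be a word with at least two factors $S$. If its degree is odd, then $\operatorname{tr}F=0$. If its degree is $2j\ge2$, then $|\operatorname{tr}_nF|\le m_{j-1}(\nu)$. If it also contains $J_k$ or $J_k^\top$, then $|\operatorname{tr}_nF|^2\le m_0(\nu_k)\,m_{2j-2}(\nu)$.*

*Proof.* Words of odd degree exchange the two halves of $\mathbb R^{2N}$, so their trace is zero. On each block, $\|S\|_{\rm op}^2\le\rho/\theta\le1$ and $\|P\|_{\rm op}\le1$. Fact A.4 bounds the trace on that block by $(\rho/\theta)\sum_l\|\hat K_l\|_{2j}^{2j}$. Summing over blocks gives $n\,m_{j-1}(\nu)$.

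For the last claim, separate the factor with index $k$ by Cauchy–Schwarz. The trace on a block is at most
$$\frac\rho\theta\,\|\hat K_k\|_2\Big(\sum_l\|\hat K_l\|_{4j-2}^{4j-2}\Big)^{1/2}.$$
Apply Cauchy–Schwarz again to the sum over blocks. ∎

Write $X_F=\Theta^\top F\Theta$, so that $M_k=X_{J_k}$. A product $y=M_ku$ in the forward pass contributes $\bar yu^\top/n$ to $\nabla_{M_k}\mathcal L$. Its contribution to $\Delta\Theta$ is
$$-\frac1n\big(PJ_k\Theta\,u\bar y^\top+PJ_k^\top\Theta\,\bar yu^\top\big).$$
One step thus has the form $\Delta\Theta=\sum_iF_i\Theta E_i$. Each $F_i$ has degree one, and each $E_i$ is an outer product of two computed vectors, divided by $n$. After the step,
$$X_F^{\rm new}=X_F+\sum_i\big(X_{FF_i}E_i+E_i^\top X_{F_i^\top F}\big)+\sum_{i,j}E_i^\top X_{F_i^\top FF_j}E_j.\tag{8}$$
Multiplication by $E_i$ or $E_i^\top$ uses only Nonlin and Avg. Unrolling (8) reduces each product with $M_k$ or $M_k^\top$ to finitely many such lines and MatMul lines with $D=SFS$, where $F$ has positive degree.

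The backward passes of Nonlin and Avg use these same two instructions. Updates of trainable vectors are Nonlin lines, and updates of dense matrices are sums of normalized outer products. Several SSM layers use disjoint rows of $Z$. Hence any fixed number of training steps is a structured program. By Lemma B.1, it satisfies (K) when the moments of each layer's $\nu$ are bounded.

### B.3 Proof of Proposition 3.2

**The S4 form.** Only $K_k$ affects the probe. Take its singular value decomposition on each block, and absorb the orthogonal factors into $\hat B$ and $\hat C$. This preserves the initial law and the updates. So assume $\hat K_k=\operatorname{diag}(\varsigma_i)$ with $\varsigma_i\ge0$.

Put $a=\hat Be$ and $d=\hat C^\top w$, so that $f=n^{-1}\sum_i\varsigma_ia_id_i$. The updates are
$$\Delta e=\hat B^\top\hat K_kd,\qquad \Delta w=\hat C\hat K_ka,$$
$$\Delta\hat B=(I-\pi_B)\hat K_kd\,e^\top/n,\qquad \Delta\hat C^\top=(I-\pi_C)\hat K_ka\,w^\top/n .$$
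Every entry at every step is therefore a polynomial with nonnegative coefficients in the initial standard Gaussians. Its degree is bounded in terms of the step alone.

Write $X\succeq X'$ if $X-X'$ has nonnegative coefficients. Monomials in independent standard Gaussians have nonnegative means, so this implies $\mathbb EX\ge\mathbb EX'$. Moreover, $\mathbb Eg^{j+2}\ge\mathbb Eg^j$ for a standard Gaussian $g$. Thus, if $\Xi$ is a convex combination of squares of the initial Gaussians,
$$\mathbb E[\Xi X]\ge\mathbb EX\qquad\text{whenever }X\succeq0.\tag{9}$$

Every parameter dominates its initial value in the order $\succeq$. In $a^{\rm new}$, keep $a$, the diagonal part of $\hat B\Delta e=\hat B\hat B^\top\hat K_kd$, and $\Delta\hat B\,e$. Do the same for $d$. This gives
$$a_i^{\rm new}\succeq a_i+\Xi_i\varsigma_id_i,\qquad d_i^{\rm new}\succeq d_i+\Xi_i'\varsigma_ia_i,\tag{10}$$
where, with subscript $0$ denoting initialization,
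$$\Xi_i=(\hat B_0\hat B_0^\top)_{ii}+(1-\pi_{B,i})\langle e_0,e_0\rangle,\qquad \Xi_i'=(\hat C_0^\top\hat C_0)_{ii}+(1-\pi_{C,i})\langle w_0,w_0\rangle .$$
Both are convex combinations of squares of the initial Gaussians.

Let $V_{t,i}=\mathbb E(a_i^2+d_i^2)$ at step $t$, so $V_{0,i}=\pi_{B,i}+\pi_{C,i}$. By (9) and (10), $V_{t+1,i}\ge\varsigma_i^2V_{t,i}$, and at step $t+1$ we have $\mathbb Ea_id_i\ge\varsigma_iV_{t,i}$. With (7),
$$\mathbb Ef_t\ge\frac1n\sum_i(\pi_{B,i}+\pi_{C,i})\,\varsigma_i^{2t}\ge m_{t-1}(\nu_k).$$
Fact A.2 gives the probability bound.

**The selective form.** The kernels are already diagonal and nonnegative. As a polynomial in the parameters, $f$ has nonnegative coefficients and contains $\langle e,e\rangle\langle w,M_ke\rangle$. Each update therefore dominates $\langle e_0,e_0\rangle$ times the expression above, also when $w=e$. So (10) holds with an extra factor $\langle e_0,e_0\rangle$ in $\Xi_i$ and $\Xi_i'$, which (9) removes. Hence the term $\langle e,e\rangle\langle w,M_ke\rangle$ alone has mean at least $m_{t-1}(\nu_k)$ at step $t$.

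**The square loss.** With labels $z_j$, step $j$ multiplies the updates by $\chi_j=z_j-f_j$. Given the initial weights, $f_t=\mathcal P(\chi_0,\dots,\chi_{t-1})$ for a polynomial $\mathcal P$ of bounded degree. The value $\mathcal P(\mathbf 1)$ is the output under the linear loss. The map $z\mapsto\chi$ is a triangular bijection with Jacobian one, so $\chi$ has a uniformly bounded conditional density.

Suppose $(f_0,\dots,f_t)$ is bounded in probability. Then so is $\chi$. For fixed $r$, the volume of
$$\{\chi\in[-r,r]^t:\ |\mathcal P(\chi)|\le r\}$$
tends to zero uniformly as $|\mathcal P(\mathbf 1)|\to\infty$. To see this, normalize the coefficients, pass to a convergent subsequence, and use that a nonzero polynomial vanishes on a null set. It follows that $\mathcal P(\mathbf 1)$ is bounded in probability. By the first part, $m_{t-1}(\nu_k)$ is bounded. ∎

### B.4 Proof of Theorem 3.1

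**(i)** Sufficiency and the rate follow from Appendix B.2 and Theorem 2.3(a), because each $\langle v,v\rangle$ is a program scalar. If a moment of $\nu$ is unbounded, so is the same moment of some $\nu_k$. Proposition 3.2 then shows instability.

**(ii)** Suppose $m_0(\nu_k)\to0$. By Lemma B.1, deleting $K_k$ changes each word trace by $o(1)$. Theorem 2.3 gives silence.

Conversely, deleting $K_k$ changes the probe's $f_1$ by a polynomial of bounded degree whose mean is at least $m_0(\nu_k)$. In the S4 form the whole output disappears. In the selective form, the deleted terms have nonnegative coefficients and include $\langle e,e\rangle\langle w,M_ke\rangle$. By Fact A.2, this change is $o_P(1)$ only if $m_0(\nu_k)\to0$.

**(iii)** In the program of Appendix B.2, replace the initial matrices as follows:

- $X_{J_k}$ by $W_k$, and its transpose by $W_k^\top$;
- $X_F$ by $\operatorname{tr}_n(SFS)\,I$ when $F$ has degree two;
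- $X_F$ by zero when $F$ has higher degree.

Under (8), the matrices of degree at least two now stay fixed. Since $J_kPJ_l=0$, the update of $W_k$ is
$$-\sum_l\big[\operatorname{tr}_n(SJ_kPJ_l^\top S)+\operatorname{tr}_n(SJ_l^\top PJ_kS)\big]\nabla_{W_l}\mathcal L=-\sum_l\Gamma'_{kl}\nabla_{W_l}\mathcal L .$$
So the new program trains the dense Gaussian layer. Also $\Gamma_{kl}=\operatorname{tr}_n(SJ_k^\top S^2J_lS)$. By the last part of Appendix B.1, the limit of the new program is obtained by keeping the word traces of degree two and setting all others to zero.

With bounded moments, the Lindeberg condition is equivalent to $m_1(\nu)\to0$, and it implies $m_j(\nu)\to0$ for all $j\ge1$. By Lemma B.1, the discarded traces then tend to zero. Theorem 2.3 proves sufficiency.

For necessity, pass to a subsequence on which $m_1(\nu_k)\ge\delta>0$ for a fixed $k$ and all word traces converge. Use the probe at lag $k$, in the basis of Appendix B.3. Its word traces are nonnegative, and its program uses only polynomials with nonnegative coefficients. By (1) and Wick's formula, $f_2^\circ$ is a polynomial with nonnegative coefficients in the traces.

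Suppose the dense Gaussian layer has the same limit. Then every monomial of this polynomial that contains a trace of degree at least four vanishes in the limit.

Fix a positive integer $z$. Consider the layer of width $z^2n$ with kernels $zK_l$ and the same $b,c,\eta_B,\eta_C$. A trace of degree $j$ is multiplied by $z^{j-2}$. This layer is stable, and the limit of $f_2^\circ$ is unchanged. But $m_1(\nu_k)$ is multiplied by $z^2$. Proposition 3.2 forces the limit to be at least $z^2\delta/2$ for every $z$, a contradiction. ∎

### B.5 Proof of Theorem 3.3

For a layerwise rule, $m_0(\nu)=\rho\mathcal E/n$ and
$$m_{p-1}(\nu)=m_0(\nu)\Big(\frac{\theta\mathcal E}{r_p}\Big)^{p-1}\ge m_0(\nu)^p\Big(\frac n{r_p}\Big)^{p-1}.\tag{11}$$

**(i)** A stable, active rule has $m_0(\nu)\asymp1$, so (11) gives $r_p=\Omega(n)$. Conversely, take $b=\eta_B=N/\mathcal E$ and $c=\eta_C=n/N$, which is (2). Then $m_0(\nu)=3$ and $m_{p-1}(\nu)=3(4n/r_p)^{p-1}$. Apply Theorem 3.1.

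**(ii)** For the chosen lag put $T_j=\operatorname{tr}(K_k^\top K_k)^j$. In the probe,
$$K_k\Delta B\,e=\eta_B\langle e,e\rangle K_kK_k^\top C^\top w,\qquad \Delta C\,x=\eta_C\,w\,|x|^2/n .$$
By Fact A.2, $\mathbb E|x|^4\asymp(\mathbb E|x|^2)^2$. The four requirements of Definition 2.2 therefore read
$$bT_1\asymp N,\qquad \eta_B^2cT_2\asymp N,\qquad bcT_1\asymp n,\qquad \eta_CbT_1\asymp n.\tag{12}$$

Suppose they hold for a stable rule. Then $n\asymp bcT_1\le\rho\mathcal E=O(n)$. Hence $T_1\asymp\mathcal E$, $\eta_B=O(b)$ and $m_0(\nu)\asymp1$. The first, third and fourth requirements give $b\asymp N/\mathcal E$ and $c\asymp\eta_C\asymp n/N$.

The second requirement gives $T_2=\Omega(N/(b^2c))=\Omega(\mathcal E^2/n)$, so $r_2=O(n)$. The $r_p$ are nonincreasing in $p$, by monotonicity of power means. With (i), every $r_p\asymp n$. Then $T_2\asymp\mathcal E^2/n$, which forces $\eta_B\asymp N/\mathcal E$. This proves necessity and uniqueness.

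Conversely, suppose every $r_p\asymp n$, and use the stable rule from (i). Choose the lag with the largest $T_2$. Then $T_2\asymp\mathcal E^2/n$ and $T_3=O(\mathcal E^3/n^2)$. The inequality $T_2^2\le T_1T_3$ gives $T_1\asymp\mathcal E$, and (12) follows.

**(iii)** From $bc\,\mathcal E=\Omega(n)$ and $\rho\mathcal E=O(n)$ we get $\eta_B=O(b)$ and $\eta_C=O(c)$. Thus $\theta\mathcal E\asymp n$, and (11) gives $m_1(\nu)\asymp n/r_2\to0$. ∎

### B.6 Proofs for Section 4

**Corollary 4.1.** There are $LN$ singular values, and $\rho\le\theta$. Cauchy–Schwarz gives $m_0(\nu)^2\le(LN/n)\,m_1(\nu)$. Apply Theorem 3.1. ∎

**Corollary 4.2.** We use the matrices of Gu et al. (2022), with modes indexed by $0\le j<N$. Passing to real coordinates only duplicates singular values. All six matrices satisfy $A+A^*\preceq-I$ in the semidefinite order. Hence $\|e^{\tau A}\|_{\rm op}\le e^{-\tau/2}$ and $\|A^{-1}\|_{\rm op}\le2$. We claim that
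$$\|A^{-1}\|_2^2=O(\log N),\qquad \|A^{-1}\|_{\rm op}\ge1/4.\tag{13}$$

- *S4D-Real and S4D-Lin* are diagonal, with entries $-(j+1)$ and $-\frac12+\mathrm i\pi j$. The claim is immediate.
- *S4D-Inv* has entries $-\frac12+\mathrm i\frac N\pi\big(\frac N{2j+1}-1\big)$. The imaginary parts are at least $1/(2\pi)$ apart, and one has modulus at most $1$. This gives (13).
- *LegS* is triangular with diagonal $-(j+1)$. Multiply $A+A^\top\preceq-I$ by $A^{-1}$ on the left and $A^{-\top}$ on the right, and take traces. This gives $\|A^{-1}\|_2^2\le-2\operatorname{tr}A^{-1}=O(\log N)$. By Weyl's inequality, the two largest singular values of $A^{-1}$ have product at least $1/2$. The second is therefore at least $1/4$.
- *LegS-N* is a rank-one perturbation of LegS, so their inverses differ by a rank-one matrix of norm at most $4$. The triangle inequality and interlacing give (13). *LegS-D* is unitarily equivalent to LegS-N.

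Up to a common factor, which does not affect $r_2$,
$$\|K_k\|_2\le2\|A^{-1}\|_2,\qquad \|K_0\|_{\rm op}\ge(1-e^{-\tau/2})\|A^{-1}\|_{\rm op}.$$
Hence $r_2\le\mathcal E^2/\|K_0\|_{\rm op}^4=O(\log^2N)$. By (11), some lag has $m_1(\nu_k)\ge m_0(\nu)^2n/(Lr_2)$. Apply Proposition 3.2 and Theorem 3.1. ∎

**Corollary 4.3.** (i) A diagonal entry $a_j$ of $A$ contributes the singular value
$$|e^{k\tau a_j}|\,|e^{\tau a_j}-1|/|a_j|,\qquad\text{where }|a_j|\asymp j+1 .$$
This is at most $\min(\tau,2/|a_j|)$, and it is of order $\tau$ when $\tau|a_j|\le1$. For each fixed lag and each $p\ge1$, it follows that $\sum_ss^{2p}\asymp\tau^{2p}\min(N,1/\tau)$. This gives the effective ranks. It also shows that each lag carries a fixed fraction of $\mathcal E$, so none is silent under (2).

(ii) Index the modes by $j\ge1$, and let $s_j$ be the singular value of $K_0$ on mode $j$. For $k\ge1$, that of $K_k$ is at most $e^{-\tau j}s_j$. By Cauchy–Schwarz and $\rho_j\le\theta_j$,
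$$m_0(\nu_k)^2\le\Big(\frac1n\sum_j\rho_j^2s_j^4\Big)\Big(\frac1n\sum_je^{-4\tau j}\Big)\le\frac{m_1(\nu)}{4n\tau}.$$
For a stable rule this tends to zero, and Theorem 3.1(ii) applies. ∎
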